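# Learning Hamiltonian mean-field flows from positions alone: almost sure identifiability under random power-law tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the external potential and the even interaction kernel of a Vlasov flow on $\mathbb R^d$ from its spatial density, when the velocity distribution is unknown. The potentials are static and sufficiently smooth, with bounded forces and decaying higher derivatives. The initial state is any law with a finite fourth moment, perturbed by an arbitrarily small random density with a power-law tail. We prove that almost surely, and simultaneously for all such potentials, the density on an arbitrarily short time interval determines both forces, with Hölder stability in the Wasserstein distance. The reconstruction is linear. A kernel ridge estimator that uses two unlabeled particles from each of $n$ snapshots converges at a polynomial rate without a source condition. For Schwartz potentials and suitable kernels, the exponent is arbitrarily close to the parametric value $1/2$. Two further results delimit the theorem. On the torus, every smooth positive density trajectory agrees for a short time with that of a force-free gas. In dimension $d\ge2$, for smooth potentials, the Hölder estimate for our observation operator fails whenever the initial state has moments of all orders.

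## 1 Introduction

A large population of particles with inertia is often modeled through a potential energy of the form
$$
\mathcal F(\rho)=\int V\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y),
$$
where $V$ describes the environment and the even function $W$ describes pairwise interactions. The law $f_t$ of positions and velocities solves the *Vlasov equation*
$$
\partial_tf+v\cdot\nabla_xf-\nabla(V+W*\rho_t)\cdot\nabla_vf=0,\qquad \rho_t=\int f_t\,dv,\tag{1.1}
$$
which is a Hamiltonian system on the Wasserstein space over $\mathbb R^{2d}$ [1]. Its monokinetic solutions $f_t=\rho_t(x)\,\delta(v-\nabla\Phi_t(x))$ are the *Wasserstein Hamiltonian flows* of [4],
$$
\partial_{tt}\rho_t+\Gamma_W(\partial_t\rho_t,\partial_t\rho_t)=\nabla\cdot\big(\rho_t\nabla(V+W*\rho_t)\big).\tag{1.2}
$$

Hu, Ortega and Yin [12] learn $(V,W)$ from a density trajectory by observing that (1.2) is linear in the potentials once $\rho$ is known. This requires the velocity field to be single-valued and a gradient, so that the Christoffel term $\Gamma_W$ can be computed from $\rho$. Their Hamiltonian experiments also observe $\Phi$. For a general solution of (1.1), the Christoffel term becomes $-\nabla^2:\Pi_t$, where $\Pi_t=\int v\otimes v\,f_t\,dv$ is unobserved. The data are then a function of $d+1$ variables, while the unknowns include a function $f_0$ of $2d$ variables. We ask whether the density still determines the forces.

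Two classical identities, Newton's law for the center of mass and the Lagrange–Jacobi identity, survive the loss of the velocities. Let $\mathcal L\phi:=2\phi+x\cdot\nabla\phi$, and define the observation operators
$$
\begin{aligned}
A_0(\phi,\psi)(t)&:=\int\mathcal L\phi\,d\rho_t+\frac12\iint(\mathcal L\psi)(x-y)\,d\rho_t(x)\,d\rho_t(y),\\
A_1(\phi,\psi)(t)&:=\int\nabla\phi\,d\rho_t .
\end{aligned}\tag{1.3}
$$
With $m_\rho=\int x\,d\rho_t$, $I_\rho=\frac12\int|x|^2d\rho_t$ and $E$ the total energy, the identities read
$$
A_0(V,W)=2E-I_\rho'',\qquad A_1(V,W)=-m_\rho''.\tag{1.4}
$$
These equations are linear in $(V,W)$, and the velocities enter only through the constant $E$. However, they supply just $d+1$ functions of time for two unknown functions of $d$ variables. Our main theorem shows that, for a class of random initial states, they suffice.

**Main results and structure of the paper.** The potentials have $s$ derivatives, with $s$ large, and their derivatives of order $l\ge1$ are $O(\langle x\rangle^{1-l})$. This allows linear confinement and softened Newtonian interactions, but excludes singular kernels and harmonic traps.

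1. Section 2 introduces the random initial states. Any law with a finite fourth moment, including a monokinetic one, is perturbed by a random density of size $\varepsilon\langle z\rangle^{-p}$ on phase space. Here $\varepsilon>0$ and $p>2d+4$ are arbitrary, and the perturbation may have any prescribed finite smoothness. The observer knows neither the law nor the perturbation.

2. Section 3 proves that, almost surely, the operator (1.3) satisfies a Hölder lower bound for all admissible potentials at once (Theorem 3.3). The density on a given time interval therefore determines $\nabla V$ and $\nabla W$. Uniqueness holds among all energy-conserving models in the sense of Definition 2.1, whether kinetic, fluid or quantum. Within a fixed Hilbert space of smooth potentials, it also holds for a residual set of Schwartz initial states (Corollary 3.5).

3. Section 3.4 shows that the corresponding short-time statement on the torus is false (Theorem 3.6). It also shows that, for $d\ge2$ and smooth potentials, the Hölder bound for (1.3) requires an initial state with some infinite moment (Proposition 3.7).

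4. Section 4 derives stability in the Wasserstein distance (Theorem 4.1) and convergence rates for a kernel estimator (Theorem 4.2), again for the random initial states. For Schwartz potentials, suitable kernels give the rate $n^{-\vartheta/2}$ for any prescribed $\vartheta<1$.

The results are asymptotic. The smoothness threshold is high, and the constants depend on the realization of the initial state.

**Related work.** The closest work is [12], which gives a Fourier criterion for joint identifiability on the torus and convergence rates under a source condition. Both rely on a closed equation for the density. Recent methods for learning second-order population dynamics take initial velocities as input [8], or use them when available [18]. The latter paper gives examples in which finitely many snapshots without velocities are ambiguous. The Runge–Gross theorem [16] and its Vlasov–Poisson version [14] recover an external potential from the density under analyticity assumptions, with the initial state and the interaction fixed. The uniqueness theorem of [2] uses the full phase-space distribution.

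First-order models have no hidden velocity. For these, see [9, 20] on identifiability from marginals and [7, 19] on linear estimation of both potentials. Nickl, Pavliotis and Ray [15] obtain nearly parametric rates for the interaction in a parabolic McKean–Vlasov equation, from a known initial density whose Fourier coefficients have a polynomial lower bound. We know of no earlier uniqueness or stability theorem for $(V,W)$ in (1.1) from the density alone with $f_0$ unknown.

Several ideas in the proof come from other settings. Probing a potential with fast particles is standard in inverse scattering [6], although there the probes are prepared and observed. Recovery from one realization of a random source appears in [10]. Combining a small-ball estimate with a covering argument follows the proofs of prevalent embedding theorems [11, 17]. The estimator uses a continuum of moment conditions, as in [3].

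## 2 Hamiltonian flows with hidden velocities

Throughout, $d\ge1$, and $J=[T_0,T]$ is a fixed interval with $0\le T_0<T$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $z=(x,v)$, and use operator norms for tensors. The quadratic Wasserstein distance is denoted by $\mathcal W_2$.

### 2.1 Potentials and characteristics

For an integer $s\ge2$, define the seminorms
$$
\|\phi\|_s:=\max_{1\le l\le s}\sup_x\,\langle x\rangle^{l-1}|\nabla^l\phi(x)|,\qquad |\phi|_*:=|\nabla\phi(0)|+\|\nabla^2\phi\|_\infty .
$$
For tuples of functions we add the seminorms of the components. Let $\mathcal E_s$ be the space of pairs $u=(V,W)$ of $C^s$ functions with $W$ even and $\|u\|_s<\infty$. We measure errors by $|\cdot|_*$, which vanishes only on constants and satisfies $|\nabla\phi(x)|\le(1+|x|)|\phi|_*$.

For $u\in\mathcal E_s$ the forces are bounded and Lipschitz. Hence, for every finite measure $f_0\ge0$, the system
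$$
\dot X_t=P_t,\qquad \dot P_t=F_t(X_t),\qquad F_t=-\nabla V-\nabla W*\rho_t,\qquad \rho_t=(X_t)_\#f_0\tag{2.1}
$$
has a unique global solution $Z_t=(X_t,P_t)$ with $Z_0=\mathrm{Id}$ on $\mathbb R^{2d}$, and $f_t=(Z_t)_\#f_0$ solves (1.1) [5]. We call $\rho$ the density trajectory generated by $(u,f_0)$.

### 2.2 Conservative flows

We compare the true system with a larger class of models, in which the momentum flux need not satisfy any closure relation.

**Definition 2.1.** A curve $\rho\in C(J;\mathcal P_2(\mathbb R^d))$ is a *conservative flow* for $(V,W)\in\mathcal E_2$ if there is a measurable family $\Pi_t$ of matrix-valued measures, of uniformly bounded total variation, such that
$$
\partial_{tt}\rho_t-\nabla^2:\Pi_t=\nabla\cdot\big(\rho_t\nabla(V+W*\rho_t)\big)\tag{2.2}
$$
in distributions, and $E=\frac12\int d\operatorname{tr}\Pi_t+\mathcal F(\rho_t)$ is constant for almost every $t$.

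**Example 2.2.** A Vlasov flow with finite second moments is conservative, with $\Pi_t=\int v\otimes v\,f_t\,dv$. So are sufficiently regular, energy-conserving solutions with finite second moments of the following models:

- the Vlasov–Boltzmann equation with elastic collisions, with the same $\Pi$;
- the Euler equations with internal energy $U(\rho)=c\rho^{1+2/d}$ and velocity field $\mathbf v$, with $\Pi=\rho\,\mathbf v\otimes\mathbf v+\frac2dU(\rho)\,\mathrm{Id}$;
- the Hartree equation with any $\hbar>0$, with $\Pi=\hbar^2\operatorname{Re}(\nabla\Psi\otimes\nabla\overline\Psi)-\frac{\hbar^2}4\nabla^2|\Psi|^2$.

### 2.3 Random initial states

Some initial states must be excluded. For example, when $V=\langle x\rangle$, the state proportional to $e^{-|v|^2/(2c)-V(x)}$ is stationary for $(cV,0)$, and its density does not depend on $c>0$.

Fix a probability measure $\mu$ on $\mathbb R^{2d}$ with a finite fourth moment, a nonzero function $0\le\chi\in C_c^\infty(\mathbb R^{2d})$, and numbers
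$$
\varepsilon>0,\qquad p>2d+4,\qquad \sigma\ge1 .
$$
Let $\xi=(\xi_{j,\mathbf k})$ be independent variables, uniform on $[0,1]$, and set
$$
\nu^\xi:=\mu+\varepsilon\langle z\rangle^{-p}\sum_{j\ge0}\sum_{\mathbf k\in\mathbb Z^{2d}}2^{-\sigma j}\xi_{j,\mathbf k}\,\chi(2^jz-\mathbf k)\,dz,\qquad f_0^\xi:=\frac{\nu^\xi}{\nu^\xi(\mathbb R^{2d})}.\tag{2.3}
$$
The perturbation and its derivatives of order less than $\sigma$ are $O(\varepsilon\langle z\rangle^{-p})$. The fourth moment of $\nu^\xi$ is bounded uniformly in $\xi$. If $\mu$ is proportional to $\langle z\rangle^{-p}dz$, then (2.3) is a Student profile with small multiplicative fluctuations.

For the rest of the paper we set
$$
b:=4p+2\sigma+4d,\qquad a:=3b+1,\qquad \theta:=\frac1{18a^2},\tag{2.4}
$$
and fix an integer $s>5+d(a+1)$. These values are not optimized.

## 3 Kernel ridge regression without velocities

### 3.1 An operator framework

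Let $Y=H_0^4(J;\mathbb R\times\mathbb R^d)$, identified with its dual. For $w\in\mathcal E_s$, define $\mathcal A_\rho w\in Y$ and $y_\rho\in Y$ by their action on $g=(g_0,g_1)\in Y$:
$$
\begin{aligned}
\langle\mathcal A_\rho w,g\rangle&:=\frac1{|J|}\int_J\big(g_0'\,A_0w+g_1\cdot A_1w\big)\,dt,\\
\langle y_\rho,g\rangle&:=-\frac1{|J|}\int_J\big(g_0'''\,I_\rho+g_1''\cdot m_\rho\big)\,dt .
\end{aligned}\tag{3.1}
$$
Both depend only on the density, and neither differentiates it. Adding constants to $w$ does not change $\mathcal A_\rho w$.

**Lemma 3.1.** If $\rho$ is a conservative flow for $u=(V,W)$, then $\mathcal A_\rho u=y_\rho$.

*Proof.* For $h\in C_c^\infty(\mathbb R^d)$, equation (2.2) gives, in distributions in time,
$$
\frac{d^2}{dt^2}\int h\,d\rho_t=\int\nabla^2h:d\Pi_t-\int\nabla h\cdot\nabla(V+W*\rho_t)\,d\rho_t .
$$
Cutting off at large radius and using dominated convergence extends this to $h=x_i$ and $h=|x|^2/2$. Since $\nabla W$ is odd, we obtain $m_\rho''=-A_1u$ and
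$$
I_\rho''=\int d\operatorname{tr}\Pi_t-\int x\cdot\nabla V\,d\rho_t-\frac12\iint(x-y)\cdot\nabla W(x-y)\,d\rho_t\,d\rho_t .
$$
Substituting $\int d\operatorname{tr}\Pi_t=2E-2\mathcal F(\rho_t)$ gives (1.4). Testing with $(g_0',g_1)$ removes $E$. ∎

### 3.2 A kernel representation of the estimator

Let $\mathcal H=\mathcal H_{K_1}\times\mathcal H_{K_2}\subset\mathcal E_s$ be a product of reproducing kernel Hilbert spaces such that
$$
\|w\|_s\le C\|w\|_{\mathcal H}.\tag{3.2}
$$
The data are independent triples $(t_i,x_i,x_i')$, $1\le i\le n$. The time $t_i$ is uniform on $J$. Given $t_i$, the positions $x_i,x_i'$ are independent with law $\rho_{t_i}$. The empirical versions of (3.1) are
$$
\begin{aligned}
\langle\mathcal A_n(\phi,\psi),g\rangle&:=\frac1n\sum_{i=1}^n\Big[g_0'(t_i)\big(\mathcal L\phi(x_i)+\tfrac12\mathcal L\psi(x_i-x_i')\big)+g_1(t_i)\cdot\nabla\phi(x_i)\Big],\\
\langle y_n,g\rangle&:=-\frac1n\sum_{i=1}^n\Big[\tfrac12g_0'''(t_i)|x_i|^2+g_1''(t_i)\cdot x_i\Big].
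\end{aligned}
$$
We define
$$
\widehat u_n:=\operatorname*{arg\,min}_{w\in\mathcal H}\Big\{\|\mathcal A_nw-y_n\|_Y^2+\frac1n\|w\|_{\mathcal H}^2\Big\}=\Big(\mathcal A_n^*\mathcal A_n+\frac1n\Big)^{-1}\mathcal A_n^*y_n .\tag{3.3}
$$
The normal equation places $\widehat u_n$ in the range of $\mathcal A_n^*$. It is therefore a linear combination of the $n(d+1)$ elements
$$
\big(\mathcal LK_1(x_i,\cdot),\tfrac12\mathcal LK_2(x_i-x_i',\cdot)\big),\qquad \big(\partial_lK_1(x_i,\cdot),0\big),\quad 1\le l\le d,
$$
where the differential operators act on the first variable. Computing (3.3) amounts to solving one finite linear system.

### 3.3 Identifiability of the two potentials

Given a function $q$ and an even function $G$, consider the scalar signal and the Hessian of its first variation,
$$
S(t):=\int q\,d\rho_t+\frac12\iint G(x-y)\,d\rho_t\,d\rho_t,\qquad Q_t:=\nabla^2q+\nabla^2G*\rho_t .\tag{3.4}
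$$
The central estimate says that $S$ cannot be nearly constant unless $Q$ is small.

**Proposition 3.2 (Excitation).** Let $r=s-3$. For almost every $\xi$ and every $R>0$, there is $C<\infty$ with the following property. If $\|(V,W,q,G)\|_r\le R$, the functions $W$ and $G$ are even, and $\rho$ is generated by $((V,W),f_0^\xi)$, then
$$
\sup_{t\in J}\|Q_t\|_\infty\le C\,(\operatorname{osc}_JS)^{1/a}.
$$

The proof is in Appendices A.1–A.3, and its mechanism is as follows. A packet of mass $\gamma$ that passes through $x$ at time $t$ with large velocity $Ne$ changes $S''(t)$ by about $\gamma N^2Q_t(x)[e,e]$. Its effect through the mean field is of lower order. The tail of (2.3) contains many independent packets that pass at different times, so $S''$ is very unlikely to be small at all of those times. This probability is small enough for a union bound over all $(V,W,q,G)$.

**Theorem 3.3 (Identifiability from the density).** For almost every $\xi$ and every $R>0$, there is $C<\infty$ such that, whenever $u\in\mathcal E_s$, $\|u\|_s\le R$, and $\rho$ is generated by $(u,f_0^\xi)$,
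$$
|w|_*\le C\,\|\mathcal A_\rho w\|_Y^{\theta}\,\|w\|_s^{1-\theta}\qquad\text{for all }w\in\mathcal E_s.\tag{3.5}
$$
In particular, if $\rho|_J$ is also a conservative flow for some $\widetilde u\in\mathcal E_s$, then $\widetilde u$ and $u$ agree up to additive constants.

*Proof.* Take $\xi$ as in Proposition 3.2. By homogeneity, assume $w=(\phi,\psi)$ satisfies $\|w\|_s=1$. Put $q=\mathcal L\phi$ and $G=\mathcal L\psi$. Then $G$ is even, $\|(q,G)\|_{s-1}\le C$, and $S=A_0w$. Let
$$
\eta:=\operatorname{osc}_JA_0w+\sup_J|A_1w|\le C .
$$

*Step 1: from the weak norm to $\eta$.* Let $h$ be $(A_0w)'$ or a component of $A_1w$. By Lemma A.1(i), $h$ is bounded and Lipschitz, with constants at most $C$. If $\tau=\sup_J|h|>0$, then $h$ has constant sign and modulus at least $\tau/2$ on a subinterval of length $c\tau$. A rescaled bump on that subinterval has $H^4$ norm at most $C\tau^{-4}$, and its integral against $h$ has modulus at least $c\tau^2$. Hence $\tau^6\le C\|\mathcal A_\rho w\|_Y$, and
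$$
\eta\le C\|\mathcal A_\rho w\|_Y^{1/6}.\tag{3.6}
$$

*Step 2: separating the interaction.* Proposition 3.2 gives
$$
\sup_{t\in J}\|\nabla^2q+\nabla^2G*\rho_t\|_\infty\le C\eta^{1/a}.\tag{3.7}
$$
Let $q_1=\partial_i\partial_jG$. This function is even and $\|q_1\|_{s-3}\le C$. Evaluating (3.7) at $x=0$ shows that $\int q_1\,d\rho_t$ stays within $C\eta^{1/a}$ of the constant $-\partial_i\partial_jq(0)$. We can therefore apply Proposition 3.2 a second time, to $(V,W,q_1,0)$, and obtain
$$
\|\nabla^2q_1\|_\infty\le C\eta^{1/a^2}.
$$

Given $x$, choose a unit vector $e$ with $e\cdot x\ge0$. For $\ell>0$,
$$
|q_1(x)-2q_1(x+\ell e)+q_1(x+2\ell e)|\le\ell^2\|\nabla^2q_1\|_\infty .
$$
Since $|q_1(y)|\le C/\langle y\rangle$, it follows that $|q_1(x)|\le C/\ell+C\ell^2\eta^{1/a^2}$. Optimizing in $\ell$ and returning to (3.7) yields
$$
\|\nabla^2G\|_\infty+\|\nabla^2q\|_\infty\le C\eta^{1/(3a^2)}.
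$$

*Step 3: inverting $\mathcal L$.* We have $\nabla^2q=(4+x\cdot\nabla)\nabla^2\phi$, and so
$$
\nabla^2\phi(x)=\int_0^1\lambda^3\,(\nabla^2q)(\lambda x)\,d\lambda .
$$
The same formula relates $\psi$ and $G$. Moreover, $\nabla\psi(0)=0$ by evenness, and
$$
|\nabla\phi(0)|\le|A_1w(T)|+\|\nabla^2\phi\|_\infty\int|x|\,d\rho_T .
$$
Thus $|w|_*\le C\eta^{1/(3a^2)}$. Together with (3.6), this proves (3.5).

Finally, if $\rho|_J$ is conservative for $\widetilde u$, Lemma 3.1 gives $\mathcal A_\rho(\widetilde u-u)=0$, so $|\widetilde u-u|_*=0$. ∎

For rapidly decaying functions the exponent improves. Set
$$
[\phi]_k:=\max_{0\le l\le k}\sup_x\,\langle x\rangle^k|\nabla^l\phi(x)| .
$$

**Corollary 3.4 (Almost Lipschitz estimate).** For every $\vartheta\in(0,1)$ there is a deterministic integer $k(\vartheta)\ge s$ such that, in the setting of Theorem 3.3,
$$
|w|_*\le C_\vartheta\,\|\mathcal A_\rho w\|_Y^{\vartheta}\,[w]_{k(\vartheta)}^{1-\vartheta}\tag{3.8}
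$$
for all $w\in\mathcal E_s$ with $[w]_{k(\vartheta)}<\infty$.

*Proof.* Let $0<\kappa<1/2$ and $k\ge s/\kappa$, and normalize $[w]_k=1$. For $2\le l\le s$, the Landau–Kolmogorov inequality between the orders $2$ and $k$ gives $\|\nabla^lw\|_\infty\le C|w|_*^{1-\kappa}$. We also have $|\nabla^lw(x)|\le\langle x\rangle^{-s/\kappa}$. The geometric mean of these bounds, with weights $1-\kappa$ and $\kappa$, gives
$$
|\nabla^lw(x)|\le C|w|_*^{1-2\kappa}\langle x\rangle^{-s}.
$$
Integrating the case $l=2$ along outgoing rays bounds $\nabla w$. Hence $\|w\|_s\le C|w|_*^{1-2\kappa}$, and (3.5) becomes
$$
|w|_*^{\theta+2\kappa(1-\theta)}\le C\|\mathcal A_\rho w\|_Y^\theta .
$$
Since $\|\mathcal A_\rho w\|_Y\le C$, it suffices to choose $\kappa$ with $\theta/(\theta+2\kappa(1-\theta))\ge\vartheta$. ∎

Uniqueness alone does not require a power-law tail. The next statement is proved in Appendix A.4.

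**Corollary 3.5 (Schwartz initial states).** Suppose that $\mathcal H$ satisfies (3.2) for every order of smoothness. There is a residual subset of the Schwartz probability densities on $\mathbb R^{2d}$ such that every $f_0$ in it has the following property. If the trajectory generated by $(u,f_0)$, with $u\in\mathcal H$, is a conservative flow on $J$ for $\widetilde u\in\mathcal H$, then $|u-\widetilde u|_*=0$.

### 3.4 Limits of identifiability

The functions $x$ and $|x|^2$ used in Lemma 3.1 have no periodic counterparts, and on the torus the conclusion itself fails.

**Theorem 3.6 (Non-identifiability on the torus).** Let $\rho\in C^{d+5}([0,1]\times\mathbb T^d)$ be any strictly positive trajectory of probability densities. There are $\tau>0$ and a probability measure $f_0$ on $\mathbb T^d\times\mathbb R^d$, with finite kinetic energy, whose Vlasov flow for $V=W=0$ has density $\rho_t$ for all $t\in[0,\tau]$.

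This applies even when every nonzero Fourier mode of $\rho_t$ varies. The Fourier criterion of [12] therefore does not extend to hidden velocities.

**Proposition 3.7 (The role of the tail).** Let $d\ge2$ and $u\in\bigcap_{s'}\mathcal E_{s'}$, and let $f_0$ have finite moments of all orders. Then the trajectory generated by $(u,f_0)$ satisfies no estimate of the form (3.5), for any smoothness order and any exponent in $(0,1]$.

The proofs are in Appendices A.5 and A.6. Proposition 3.7 concerns the operator $\mathcal A_\rho$. It does not exclude methods that use more of the density.

**Remark 3.8 (The state may remain hidden).** Let $d\ge2$ and $V=W=0$, a case covered by Theorem 3.3. Add $(\partial_{x_1}\partial_{v_2}-\partial_{x_2}\partial_{v_1})h$ to $f_0^\xi$, where $h\in C_c^\infty$ is small enough, and so supported, that positivity is preserved. The Fourier transform of this term vanishes at every point $(\zeta,t\zeta)$, so no $\rho_t$ changes. The density determines the forces here, although it does not determine the state.

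## 4 Error bounds

### 4.1 Stability with respect to the density

**Theorem 4.1 (Wasserstein stability).** For almost every $\xi$ and every $R>0$, there is $C<\infty$ with the following property. Let $u,\widetilde u\in\mathcal E_s$ satisfy $\|u\|_s,\|\widetilde u\|_s\le R$. Let $\rho$ be generated by $(u,f_0^\xi)$, and let $\widetilde\rho$ be any conservative flow for $\widetilde u$. Then
$$
|u-\widetilde u|_*\le C\sup_{t\in J}\mathcal W_2(\rho_t,\widetilde\rho_t)^{\theta}.
$$
If also $[u-\widetilde u]_{k(\vartheta)}\le R$, then $\theta$ can be replaced by $\vartheta$, with $C$ depending on $\vartheta$.

The constant does not depend on the velocities or the energy of the competing flow.

*Proof.* Let $\Delta=\sup_J\mathcal W_2(\rho_t,\widetilde\rho_t)$. The left side is at most $CR$, so we may assume $\Delta\le1$. By Lemma 3.1,
$$
\mathcal A_\rho(\widetilde u-u)=(\mathcal A_\rho-\mathcal A_{\widetilde\rho})\widetilde u+y_{\widetilde\rho}-y_\rho .
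$$
The functions $\mathcal L\widetilde V$, $\mathcal L\widetilde W$ and $\nabla\widetilde V$ are $CR$-Lipschitz, so the first term has norm at most $C\Delta$. Moreover, $|m_\rho-m_{\widetilde\rho}|\le\Delta$ and $|\sqrt{2I_\rho}-\sqrt{2I_{\widetilde\rho}}|\le\Delta$, while $I_\rho\le C$. Hence $\|\mathcal A_\rho(\widetilde u-u)\|_Y\le C\Delta$. Now apply (3.5) or (3.8). ∎

### 4.2 The reconstruction error of the estimator

**Theorem 4.2 (Convergence rates).** For almost every $\xi$ the following holds. Let $\mathcal H$ satisfy (3.2), let $R>0$, and let the data be sampled from the trajectory generated by $(u,f_0^\xi)$. Then, with the expectation taken over the sample,
$$
\sup_{\|u\|_{\mathcal H}\le R}\mathbb E\,|\widehat u_n-u|_*\le Cn^{-\theta/2}.
$$
If $\vartheta\in(0,1)$ and $[w]_{k(\vartheta)}\le C\|w\|_{\mathcal H}$ on $\mathcal H$, the bound improves to $C_\vartheta n^{-\vartheta/2}$.

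*Proof.* The operator $\mathcal A_n:\mathcal H\to Y$ is an average of independent copies of a random operator with mean $\mathcal A_\rho$. Each summand has rank at most $d+1$ and norm at most $C(\langle x_i\rangle+\langle x_i'\rangle)$. Its Hilbert–Schmidt norm therefore has a bounded second moment. Similarly, $y_n$ has mean $y_\rho$, and its summands have norm at most $C\langle x_i\rangle^2$. The fourth moments of $\rho_t$ are uniformly bounded, so
$$
\Xi:=1+\sqrt n\,\big(\|\mathcal A_n-\mathcal A_\rho\|_{\mathcal H\to Y}+\|y_n-y_\rho\|_Y\big)
$$
satisfies $\mathbb E\,\Xi^2\le C$.

By Lemma 3.1, $\|\mathcal A_nu-y_n\|_Y\le C\Xi/\sqrt n$. Comparing the loss in (3.3) at $\widehat u_n$ and at $u$ gives
$$
\|\widehat u_n\|_{\mathcal H}\le C\Xi,\qquad \|\mathcal A_n\widehat u_n-y_n\|_Y\le C\Xi/\sqrt n .
$$
Consequently,
$$
\|\mathcal A_\rho(\widehat u_n-u)\|_Y\le\|(\mathcal A_\rho-\mathcal A_n)\widehat u_n\|_Y+\|\mathcal A_n\widehat u_n-y_n\|_Y+\|y_n-y_\rho\|_Y\le\frac{C\,\Xi^2}{\sqrt n}.
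$$
Estimate (3.5) now gives $|\widehat u_n-u|_*\le C\Xi^2n^{-\theta/2}$, and (3.8) gives the same bound with $\vartheta$. Taking expectations completes the proof. ∎

**Example 4.3.** Let
$$
K_1(x,y)=e^{-|x|^2-|y|^2-|x-y|^2},\qquad K_2(x,y)=K_1(x,y)+K_1(x,-y).
$$
Both spaces embed continuously in the Schwartz space. For $u\in\mathcal H$, the single estimator (3.3) thus attains $n^{-\vartheta/2}$ for every $\vartheta<1$. Alternatively, for a given $\vartheta$, one can take weighted Sobolev spaces of sufficiently high order and weight. These contain every Schwartz pair with $W$ even.

## 5 Conclusion

For the random initial states (2.3) and smooth bounded forces on $\mathbb R^d$, positions alone determine the external and interaction forces of a Vlasov flow. The information is carried by $d+1$ linear moment identities. It can be extracted without a closure relation, a density estimate or a numerical derivative. On the torus, by contrast, a short smooth positive trajectory cannot reveal whether any force is present.

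We have not settled whether uniqueness is typical among states with Maxwellian tails, or whether the theorem extends to singular interactions and quadratic confinement. It would also be useful to lower the smoothness threshold and to test the estimator at realistic sample sizes, about which our constants say little.

## Appendix A. Proofs of the remaining results

In A.1–A.3 we solve (2.1) from a finite measure $\nu\ge0$ that need not have unit mass, and define $S$ and $Q$ by (3.4). Let $\Omega$ be the set of quadruples $\omega=(V,W,q,G)$ with $W,G$ even and $\|\omega\|_r\le R$. We equip it with the pseudometric
$$
D(\omega,\widetilde\omega):=\sup_x\Big(\langle x\rangle^{-1}|\nabla(\omega-\widetilde\omega)(x)|+|\nabla^2(\omega-\widetilde\omega)(x)|\Big).
$$
We write $\|h\|$ for the total variation of a signed measure.

### A.1 Estimates along characteristics

**Lemma A.1.** Consider quadruples in $\Omega$ and initial measures with $\int\langle z\rangle^3d\nu\le\Lambda$. The following statements hold on $[0,T]$, with constants depending only on $d,R,T,\Lambda$.

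(i) The maps $Z_t$ are uniformly bi-Lipschitz, $|P_t(z)-v|\le C$, and $\langle Z_t(z)\rangle\le C\langle z\rangle$. The first three derivatives of $S$ are bounded by $C$. The function $Q_t(x)$ is $C$-Lipschitz in $(t,x)$, and $|Q_t(x)|\le C/\langle x\rangle$.

(ii) If $\nu$ is fixed and $\omega$ is replaced by $\widetilde\omega$, then
$$
\operatorname{osc}(\widetilde S-S)+\|\widetilde Q-Q\|_\infty\le C\,D(\omega,\widetilde\omega).
$$

(iii) If $\omega$ is fixed and $\nu$ is replaced by $\widetilde\nu=\nu+h$, then
$$
\|\widetilde Z-Z\|_\infty+\|\widetilde F-F\|_\infty+\|\widetilde Q-Q\|_\infty\le C\|h\| .
$$

(iv) In (iii), suppose also that $N\ge1$, that $h$ is supported in $\{|v|\le2N\}$, and that $\|h\|\le1/N$. Then
$$
\Big|\widetilde S''(t)-S''(t)-\int Q_t(X_t)[P_t,P_t]\,dh\Big|\le CN\|h\| .
$$

*Proof.* (i) The functions $F_t$, $\nabla F_t$ and $\partial_tF_t(x)=\int\nabla^2W(x-X_t)P_t\,d\nu$ are bounded. This gives the claims about $Z_t$. Suppressing $t$ and writing $X',P'$ for the values at $z'$, we have
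$$
S''=\int\alpha\,d\nu+\frac12\iint\beta\,d\nu\,d\nu,\tag{A.1}
$$
where
$$
\begin{aligned}
\alpha(z)&=\nabla^2q(X)[P,P]+\nabla q(X)\cdot F(X),\\
\beta(z,z')&=\nabla^2G(X-X')[P-P',P-P']+\nabla G(X-X')\cdot\big(F(X)-F(X')\big).
\end{aligned}
$$
The integrands for $S'$, $S''$ and $S'''$ are $O(\langle z\rangle^3+\langle z'\rangle^3)$, so these derivatives are bounded. The Lipschitz bound on $Q$ follows from the bounds on $\nabla^3q$ and $\nabla^3G$. Its decay follows from $\langle x-y\rangle^{-1}\le\sqrt2\,\langle y\rangle/\langle x\rangle$.

(ii) Write $D=D(\omega,\widetilde\omega)$ and $e(t)=\sup_z|\widetilde Z_t(z)-Z_t(z)|/\langle z\rangle$. Then $|\widetilde F_t(x)-F_t(x)|\le CD\langle x\rangle+Ce(t)$, and Grönwall's inequality gives $e\le CD$. We may normalize all functions to vanish at the origin, so that $|\widetilde q-q|+|\widetilde G-G|\le CD\langle x\rangle^2$. Both bounds follow, because $q,G,\nabla^2G$ are Lipschitz and the second moments are bounded.

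(iii) Since $\nabla W$ and $\nabla^2G$ are bounded and Lipschitz,
$$
\|\widetilde F_t-F_t\|_\infty+\|\widetilde Q_t-Q_t\|_\infty\le C\|h\|+C\|\widetilde X_t-X_t\|_\infty .
$$
The last norm is finite because the forces are bounded. Grönwall's inequality gives the claim.

(iv) By (iii), $|\widetilde\alpha-\alpha|\le C\|h\|\langle z\rangle^2$ and $|\widetilde\beta-\beta|\le C\|h\|(\langle z\rangle^2+\langle z'\rangle^2)$. The function $\beta$ is symmetric because $G$ is even. Hence (A.1) gives
$$
\widetilde S''-S''=\int\Big(\alpha(z)+\int\beta(z,z')\,d\nu(z')\Big)dh(z)+\frac12\iint\beta\,dh\,dh+O(\|h\|).
$$
On the support of $h$ we have $|P|\le CN$, so the expression in parentheses equals $Q_t(X)[P,P]+O(N)$. The double integral is $O(N^2\|h\|^2)=O(N\|h\|)$. ∎

### A.2 A small-ball estimate

From now on $\nu=\nu^\xi$. Constants may depend on $J$, $R$ and the fixed data in (2.3), but not on $\omega$, $\xi$ or $\delta$.

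**Lemma A.2.** There is $\delta_0>0$ such that, for every $\omega\in\Omega$ and every $\delta=2^{-k}\le\delta_0$,
$$
\mathbb P\Big(\sup_{t\in J}\|Q_t\|_\infty\ge\frac\delta2\ \text{ and }\ \sup_J|S''|\le\delta^b\Big)\le2^{-1/\delta}.
$$

*Proof.* The map $\xi\mapsto\nu^\xi$ is continuous from the product topology to the norm $\int\langle z\rangle^2d|\cdot|$. By Lemma A.1(iii) and (A.1), the event is closed. By Fubini's theorem, it suffices to bound the measure of its sections. Put
$$
j=2k,\qquad M=\delta^{-1},\qquad N=\delta^{-4}.
$$

*Step 1: a reference flow.* Freeze all variables outside the layer $(\xi_{j,\mathbf k})_{\mathbf k}$. Let $Z^0,Q^0$ correspond to setting this layer to zero. The layer has mass at most $C2^{-\sigma j}\le C\delta^2$. Thus, for all values of its variables,
$$
\|Z-Z^0\|_\infty+\|Q-Q^0\|_\infty\le C\delta^2.\tag{A.2}
$$
If the section of the event is empty, there is nothing to prove. Otherwise there are $t_0\in J$, $x_0\in\mathbb R^d$ and a unit vector $e$ with $|Q^0_{t_0}(x_0)[e,e]|\ge\delta/3$. The decay of $Q^0$ implies $|x_0|\le C/\delta$.

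By Lipschitz continuity and (A.2), there are an interval $J'\subset J$ of length $c\delta$ and a fixed sign such that, for all values of the layer,
$$
\pm Q_t(x)[e,e]\ge\delta/4\qquad\text{for }t\in J',\ |x-x_0|\le c\delta .\tag{A.3}
$$
Choose $t_1<\dots<t_M$ in $J'$ with spacing $c\delta^2$.

*Step 2: selecting packets.* For each $i$, choose $\mathbf k_i\in\mathbb Z^{2d}$ such that $2^{-j}\mathbf k_i$ is nearest to $(Z^0_{t_i})^{-1}(x_0,Ne)$. These choices depend only on the frozen variables. Let
$$
h_i:=\varepsilon\langle z\rangle^{-p}2^{-\sigma j}\chi(2^jz-\mathbf k_i)\,dz,\qquad \gamma_i:=\|h_i\| .
$$
Since $2^{-j}=\delta^2$, Lemma A.1(i) and (A.2) give, for $z\in\operatorname{supp}h_i$ and all values of the layer,
$$
|X_{t_i}(z)-x_0|\le C\delta^2,\qquad |P_t(z)-Ne|\le C\quad(0\le t\le T).\tag{A.4}
$$
Therefore $X_{t_l}(z)=x_0+(t_l-t_i)Ne+O(1)$. Since $|x_0|\le C/\delta$, for small $\delta$ we obtain
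$$
|X_{t_l}(z)|\ge c\,\delta^{-2}|l-i|\qquad(l\ne i).\tag{A.5}
$$
In particular, the indices $\mathbf k_i$ are distinct.

Estimate (A.4) also shows that $N/2\le|z|\le CN$ and $|v|\le2N$ on $\operatorname{supp}h_i$. Hence $\gamma_i$ is comparable to $N^{-p}\delta^{2\sigma+4d}$, which gives
$$
c\,\delta^b\le\gamma_i\le C\delta^b,\qquad \sum_i\gamma_i\le1/N .\tag{A.6}
$$

*Step 3: diagonal dominance.* Freeze the rest of the layer as well, leaving only $\zeta_i:=\xi_{j,\mathbf k_i}$ for $1\le i\le M$. Suppose that $\zeta,\widetilde\zeta\in[0,1]^M$ both belong to the resulting section. The two initial measures differ by $h=\sum_i(\widetilde\zeta_i-\zeta_i)h_i$. Choose $l$ to maximize $\gamma_l|\widetilde\zeta_l-\zeta_l|$, and call the maximum $\gamma_*$. Then $\|h\|\le M\gamma_*$.

Apply Lemma A.1(iv) at time $t_l$. By (A.3) and (A.4), the integrand $Q_{t_l}(X_{t_l})[P_{t_l},P_{t_l}]$ has constant sign on $\operatorname{supp}h_l$, with modulus at least $N^2\delta/4-CN$. By (A.5) and the decay of $Q$, its modulus on $\operatorname{supp}h_i$ is at most $CN^2\delta^2/|l-i|$ for $i\ne l$. Thus, for small $\delta$,
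$$
2\delta^b\ge|\widetilde S''(t_l)-S''(t_l)|\ge\gamma_*\Big(\frac{N^2\delta}4-CN^2\delta^2\log\frac1\delta-CNM\Big)\ge\frac{\gamma_*}{8\delta^7}.
$$
By (A.6), $\max_i|\widetilde\zeta_i-\zeta_i|\le C\delta^7\le1/2$. The section therefore lies in a box whose sides are at most $1/2$, and its volume is at most $2^{-M}$. ∎

### A.3 Proof of Proposition 3.2

We use the Kolmogorov–Tikhomirov bound [13]: a bounded subset of $C^l$ on a cube in $\mathbb R^d$ can be covered by $\exp(C\eta^{-d/l})$ balls of radius $\eta$ in the uniform norm.

*Step 1: covering $\Omega$.* The region $|x|\ge C/\eta$ contributes at most $\eta$ to $D$. Its complement is covered by the unit ball and $O(\log(1/\eta))$ shells $2^i\le|x|\le2^{i+1}$. The rescaled functions $(\nabla\omega)(2^iy)$ and $(\nabla^2\omega)(2^iy)$ are bounded in $C^{r-2}$ on $\{1/2\le|y|\le4\}$, uniformly in $i$ and $\omega$. After multiplication by a fixed cutoff, the covering bound applies to each piece. Hence, for small $\eta$, the set $\Omega$ contains an $\eta$-net of cardinality at most
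$$
\exp\big(C\eta^{-d/(r-2)}\log(1/\eta)\big).
$$
Take $\eta=\delta^{a+1}$. Since $r-2>d(a+1)$, this cardinality is $\exp(o(1/\delta))$.

By Lemma A.2, a union bound and the Borel–Cantelli lemma, there is almost surely $\delta_1>0$ with the following property. For every dyadic $\delta\le\delta_1$, no point of the corresponding net satisfies the event in Lemma A.2.

*Step 2: passing from the net to $\Omega$.* Suppose that some $\omega\in\Omega$ satisfies $\sup_J\|Q_t\|_\infty\ge\delta$ and $\operatorname{osc}_JS\le\delta^a$. For small $\delta$, Lemma A.1(ii) provides a net point with $\sup_J\|\widetilde Q_t\|_\infty\ge\delta/2$ and $\operatorname{osc}_J\widetilde S\le2\delta^a$. One-sided second differences give
$$
\sup_J|\widetilde S''|\le C\tau^{-2}\operatorname{osc}_J\widetilde S+C\tau\sup_J|\widetilde S'''|\qquad(0<\tau\le|J|/4).
$$
With $\tau=\delta^{a/3}$, the right side is at most $C\delta^{b+1/3}\le\delta^b$. This contradicts Step 1.

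After decreasing $\delta_1$, we conclude that for all $\omega\in\Omega$ and all dyadic $\delta\le\delta_1$,
$$
\sup_J\|Q_t\|_\infty\ge\delta\quad\Longrightarrow\quad\operatorname{osc}_JS>\delta^a .
$$
Since $Q$ is uniformly bounded, taking the largest admissible $\delta$ proves the proposition with $\nu^\xi$ in place of $f_0^\xi$. We intersect the resulting events over integer $R$.

*Step 3: normalization.* Let $\kappa=\nu^\xi(\mathbb R^{2d})\in[1,C]$. The data $(f_0^\xi;V,W,q,G)$ and $(\nu^\xi;V,W/\kappa,q/\kappa,G/\kappa^2)$ have the same characteristics and the same signal $S$. Their Hessians $Q$ differ by the factor $\kappa$. The second quadruple lies in $\Omega$, and the estimate holds simultaneously on all of $\Omega$. The proposition follows. ∎

### A.4 Proof of Corollary 3.5

For an integer $l\ge1$ and an initial law $f_0$, let $\Theta_l(f_0)$ be the infimum of $\min\{1,\|\mathcal A_\rho w\|_Y\}$ over
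$$
\|u\|_{\mathcal H}\le l,\qquad \|w\|_{\mathcal H}\le l,\qquad |w|_*\ge1/l,
$$
where $\rho$ is generated by $(u,f_0)$. If this set is empty, put $\Theta_l=1$. The integrands in (1.3) are Lipschitz. By Lemma A.1(iii), $\Theta_l$ is therefore continuous for the norm $\int\langle z\rangle\,d|\cdot|$ on sets with bounded third moments. Thus $\{\Theta_l>0\}$ is open among Schwartz probability densities.

To prove density, fix such a density $\mu$ and a Schwartz seminorm $[\cdot]_k$ on $\mathbb R^{2d}$. Use (2.3) with $p>\max\{k,2d+4\}$ and $\sigma=k+1$. Since (3.2) holds for the corresponding $s$, Theorem 3.3 provides $\xi$ with $\Theta_l(f_0^\xi)>0$. By continuity, $\Theta_l$ is also positive at a normalized finite truncation of (2.3). This truncation is a Schwartz density within $C\varepsilon$ of $\mu$ in $[\cdot]_k$, where $C$ is independent of $\varepsilon$, $\xi$ and the truncation. Letting $\varepsilon\to0$ proves density.

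The Schwartz probability densities form a closed subset of a Fréchet space, so $\bigcap_l\{\Theta_l>0\}$ is residual and dense. On this set, $\mathcal A_\rho w=0$ implies $|w|_*=0$ for all $u,w\in\mathcal H$. Lemma 3.1 completes the proof. ∎

### A.5 Proof of Theorem 3.6

Write $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For $0<\tau\le1$ and $\lambda\in[0,1]$, put $h(\lambda,x)=\rho(\tau\lambda,x)-\rho(0,x)$. This function has zero spatial mean, and $\|h\|_{C^{d+4}}\le C\tau$. A fixed extension operator in $\lambda$ makes it $2\pi$-periodic in that variable and preserves both properties. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier series can be written as
$$
h(\lambda,x)=\sum_{l\in\mathbb Z,\ \mathbf k\ne0}c_{l,\mathbf k}\cos(\mathbf k\cdot x+l\lambda+\alpha_{l,\mathbf k}),\qquad c_{l,\mathbf k}\ge0,\qquad \sum(1+l^2)c_{l,\mathbf k}\le C\tau .
$$
Choose $\tau$ with $C\tau\le\min\rho_0$, and set $v_{l,\mathbf k}=-l\mathbf k/(\tau|\mathbf k|^2)$. Then
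$$
f_0:=\Big(\rho_0-\sum c_{l,\mathbf k}\Big)dx\otimes\delta_0+\sum c_{l,\mathbf k}\big(1+\cos(\mathbf k\cdot x+\alpha_{l,\mathbf k})\big)\,dx\otimes\delta_{v_{l,\mathbf k}}
$$
is a probability measure with finite kinetic energy. Since $\mathbf k\cdot(x-tv_{l,\mathbf k})=\mathbf k\cdot x+lt/\tau$, its free evolution has density $\rho_0+h(t/\tau,\cdot)=\rho_t$ for $0\le t\le\tau$. ∎

### A.6 Proof of Proposition 3.7

Differentiating (2.1) repeatedly, and using the moments of $f_0$, gives $|\partial_t^kX_t(z)|\le C_k\langle z\rangle^k$ for every $k\ge1$. Fix a nonzero smooth function $h$ supported in $\{|x|<1/2\}$. For a large integer $K$, consider
$$
\phi(x)=\sum_{\mathbf k\in\{1,\dots,K\}^d}c_{\mathbf k}\,h(Kx-\mathbf k),\qquad \max_{\mathbf k}|c_{\mathbf k}|=1,\qquad w=(\phi,0).
$$
The supports are disjoint and lie in a fixed ball. Hence $|w|_*\ge cK^2$ and $\|w\|_{s'}\le C_{s'}K^{s'}$ for every $s'$. By the chain rule, $A_0w$ and $A_1w$ have $C^k(J)$ norms at most $C_kK^{k+1}$.

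Let $\ell=\lfloor(K^d-1)/(d+1)\rfloor$. Requiring $A_0w$ and $A_1w$ to vanish at $\ell$ equally spaced points of $J$ imposes fewer than $K^d$ linear conditions. We can therefore choose normalized coefficients that satisfy them. The interpolation remainder formula, applied at $k$ neighboring zeros, gives
$$
\|\mathcal A_\rho w\|_Y\le C_k\,\ell^{-k}K^{k+1}\le C_kK^{1-k},
$$
since $d\ge2$. As $k$ is arbitrary, letting $K\to\infty$ contradicts every estimate of the form (3.5). ∎
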